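# Cleaning Covariance Matrices That Move: Exact Results for Exponential Averages with a Steady Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard formulas of Random Matrix Theory for cleaning a covariance matrix and correcting in-sample risk are derived for a true covariance that never changes. We show that exponentially weighted moving averages (EWMA) do not need this hypothesis. We take $N\to\infty$ assets and a memory $T=N/q$. We assume that the true covariance is bounded above and below and continuous on the time scale $T$, that quadratic forms of the returns concentrate, and that the EWMA spectrum has a non-random, time independent limit. The dynamics is otherwise arbitrary and unknown. We prove four results. (a) The optimal cleaning function is an explicit transform of the observed spectrum, and the transform is the same for all dynamics. For Gaussian returns with an exogenous covariance path, it gives the true variance along all but a vanishing fraction of the individual eigenvectors. (b) On average over time, the out-of-sample variance of a ridge Markowitz portfolio with fixed predicted gains is its in-sample variance times $\exp(\text{degrees of freedom}/T)$. (c) For isotropic Markowitz risk, the cleaned EWMA is asymptotically minimax among all forecasts, over the markets with a given spectrum. (d) Among bounded averaging windows, only the exponential ones have a constant-covariance cleaning formula that survives such motion.

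## I. Portfolio risk when correlations move

An investor follows $N$ assets whose returns on day $t\in\mathbb Z$ form a vector $x_t\in\mathbb R^N$. Let $\mathcal F_t$ be a filtration containing the returns up to day $t$, and possibly hidden variables. We do not subtract means, and we call
$$C_t=\mathbb E\,[x_{t+1}x_{t+1}^\top\mid\mathcal F_t]$$
the true covariance. Since it changes with time, it is commonly estimated by an average that forgets the past:
$$E_t=aE_{t-1}+\epsilon\,x_tx_t^\top=\epsilon\sum_{j\ge0}a^j\,x_{t-j}x_{t-j}^\top,\qquad \epsilon=\frac1T=\frac qN,\quad a=1-\epsilon. \tag{1}$$
The ratio $q>0$ is fixed and $N$ is large; in particular $\epsilon\le1/2$. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$. The eigenvalues of $E_t$ are $\lambda_1\le\dots\le\lambda_N$, its eigenvectors are $u_k$, and $\rho_t=N^{-1}\sum_k\delta_{\lambda_k}$.

The investor has two questions. The first is how much risk an optimised portfolio really carries. For a unit vector $g$ of predicted gains and a ridge parameter $s\ge0$, the Markowitz portfolio of unit gain and its two risks are
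$$w_t=\frac{(E_t+s)^{-1}g}{g^\top(E_t+s)^{-1}g},\qquad R^2_{\rm in}(t)=w_t^\top E_tw_t,\qquad R^2_{\rm out}(t)=w_t^\top C_tw_t. \tag{2}$$
Taking $s>0$ amounts to shrinking $E_t$ linearly towards the identity.

The second question is how to clean $E_t$. A positive definite forecast $\Xi$ can be judged by $\mathrm{tr}(\Xi-C_t)^2$, or by
$$\mathcal R_t(\Xi)=\frac{\mathrm{tr}\,(\Xi^{-1}C_t\,\Xi^{-1})}{(\mathrm{tr}\,\Xi^{-1})^2}. \tag{3}$$
The latter is the large-$N$ form of the out-of-sample Markowitz variance when $g$ points in a random direction [11]. Among forecasts $\Xi=\sum_kd_ku_ku_k^\top$, both criteria are minimised (the second by Cauchy–Schwarz) when $d_k$ equals the *oracle* value
$$\xi_k=u_k^\top C_tu_k .$$

Potters, Bouchaud and Laloux [1] discuss both questions. They derive the spectrum of (1) for $C_t=\mathbf 1$ from the stationarity of the recursion. They also find evidence that the true correlations evolve. The matrix $E_t$ is then both noisy and out of date, and one would expect the answers to require a model of the evolution. We show that in a steady state they do not.

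## II. Matrix cleaning and steady markets

For a constant $C$, both questions are well understood. With a flat window and $q<1$, one has $R_{\rm in}=(1-q)R_{\rm out}$ at $s=0$ [2]. Related corrections for ridge regression with correlated samples are given in [13]. Ledoit and Péché [4] expressed the oracle in terms of the empirical spectrum, and Lin and Pan [8] treated individual eigenvectors. The formula has been extended to weighted and time-correlated samples [5, 6, 7], always with a single underlying matrix $C$.

Much less is known when $C$ moves. Bongiorno, Challet and Loeper [9] show on equity data that the motion makes the usual nonlinear shrinkage suboptimal, and they replace it by oracle values averaged over a long history. Tan and Zohren [10] clean the EWMA by cross-validation. The papers [11, 12] assume GARCH-type dynamics and shrink the long-run matrix. We know of no earlier closed formula for the oracle under unspecified dynamics.

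We call a sequence of models, indexed by $N$, a **steady market** if three conditions hold with constants $K,K'$ independent of $N$.

- **(H1) Bounds.** One has $K^{-1}\le C_t\le K$. For every symmetric $\mathcal F_t$-measurable $B$, one has $\mathrm{Var}(x_{t+1}^\top Bx_{t+1}\mid\mathcal F_t)\le K'\,\mathrm{Tr}B^2$.
- **(H2) Continuity on the scale $T$.** The modulus $\omega_N(\delta)=\sup_{|t-t'|\le\delta T}\mathbb E\,\mathrm{tr}|C_t-C_{t'}|$ satisfies $\lim_{\delta\to0}\limsup_N\omega_N(\delta)=0$.
- **(H3) Steady spectrum.** There is a non-random probability measure $\rho$ such that $\sup_t\mathbb E\,W(\rho_t,\rho)\to0$, where $W$ is the Wasserstein-1 distance.

The variance bound in (H1) holds when $C_t^{-1/2}x_{t+1}$ has conditionally independent centred entries with bounded fourth moments. Condition (H2) lets the eigenvectors of $C_t$ be renewed any fixed number of times within one memory span. It also allows $C_t$ to depend on past returns. Condition (H3) concerns only the eigenvalues of an observed matrix.

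We call a market **Gaussian** if, given the whole path $(C_t)$, the $x_{t+1}$ are independent with laws $\mathcal N(0,C_t)$. The path is then included in every $\mathcal F_t$.

Steady markets are plentiful. Call a Gaussian market **self-averaging** if it satisfies (H1) and (H2), and if each mixed trace
$$\mathrm{tr}\big(C_{t-\lfloor s_1T\rfloor}\cdots C_{t-\lfloor s_rT\rfloor}\big),\qquad s_i\ge0,$$
converges in probability, uniformly in $t$, to a constant independent of $t$.

Such a market is steady. Given the path, Wick's formula writes the mean of $\mathrm{tr}E_t^r$ as a finite sum over pairings. By the usual genus count [18], each term is a non-positive power of $N$ times a sum of products of mixed traces, with exponential weights of bounded total mass on the lags. The same count gives a conditional variance $O(N^{-2})$. By dominated convergence, the moments of $\rho_t$ converge in probability, uniformly in $t$. Their means are bounded term by term by those for $C_t=K\mathbf 1$, whose limit law has compact support [3]. This gives (H3).

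One example is $C_t=f(H_{t/T})$, where $H$ is a stationary Ornstein–Uhlenbeck process of GOE matrices and $f$ is Lipschitz with values in $[K^{-1},K]$. Its mixed traces converge by Voiculescu's theorem [18]. Another is a diagonal $C_t$ whose entries are independent copies of a continuous stationary process $c(t/T)$ with values in $[K^{-1},K]$. Section VI constructs steady markets with feedback from past returns.

Below, $c$ and the constants in $O(\cdot)$ depend only on $q,K,K'$ and on the parameter $z$ or $s$ in use. Limits as $N\to\infty$ hold along any sequence of dates $t=t_N$.

## III. The EWMA cleaning formula

For $z\in\mathbb C\setminus[0,\infty)$, define
$$G_t(z)=\mathrm{tr}\,(z-E_t)^{-1},\qquad m_t(z)=zG_t(z)-1,\qquad\theta_t(z)=\mathrm{tr}\,C_t(z-E_t)^{-1}.$$
The function $m_t$ is observable. The unknown $\theta_t$ is the Stieltjes transform of $\mu_t=N^{-1}\sum_k\xi_k\delta_{\lambda_k}$.

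The idea is a balance of two effects. Forgetting lowers every eigenvalue at a known rate. New returns raise the eigenvalues at a rate set by $\mu_t$. If the spectrum stays still, the first rate determines the second.

To make this exact we follow
$$L_t(z)=\sum_k\log(\lambda_k-z),$$
with principal logarithms. The determinant of a rank-one update gives
$$L_{t+1}-L_t=\sum_k\int_a^1\frac{\lambda_k\,db}{z-b\lambda_k}+\log\big(1+\epsilon\,x_{t+1}^\top(aE_t-z)^{-1}x_{t+1}\big). \tag{4}$$
This is clear for $z<0$. It extends to all $z\notin[0,\infty)$ by analyticity, since the argument of the last logarithm avoids $(-\infty,0]$. The identity is classical. At $z=0$ it is the conversion factor of recursive least squares [15], and for general $z$ it underlies the Markov–Krein correspondence for interlacing sequences [14].

Let $d_z$ be the distance from $z$ to $[0,\infty)$. The integrand in (4) has a derivative in $b$ bounded by $4(1+|z|/d_z)^2$. The first term is therefore $q\,m_t(z)+O(1/N)$.

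For the second term, consider the convex set of numbers
$$Y=1+\int\frac{\nu(d\lambda)}{\lambda-z},$$
where $\nu$ is a finite positive measure on $[0,\infty)$. If $\Re z\le0$, then $\Re Y\ge1$. In all cases
$$|\Im(zY)|=|\Im z|\Big(1+\int\frac{\lambda\,\nu(d\lambda)}{|\lambda-z|^2}\Big)\ge|\Im z| .$$
Hence $|Y|\ge d_z/|z|$, and the logarithm is Lipschitz on this set. The set contains both $1-q\theta_t(z)$ and the argument of the logarithm in (4).

Apply (H1) to the real and imaginary parts of $(aE_t-z)^{-1}$. The quadratic form in (4) has conditional variance at most $\epsilon^2K'N/d_z^2$. Its conditional mean is $-q\theta_t(z)+O(\epsilon)$, by the resolvent identity. We obtain
$$\mathbb E\,\big|L_{t+1}-L_t-q\,m_t-\log(1-q\theta_t)\big|\le cN^{-1/2}. \tag{5}$$

Next we average over the last $n$ days, and put $\delta=n/T$. From (1),
$$\mathbb E\,\mathrm{tr}|E_t-E_{t'}|\le2K\epsilon\,|t-t'|. \tag{6}$$
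The resolvent identity gives
$$|m_t-m_{t'}|\le\frac{|z|}{d_z^2}\,\mathrm{tr}|E_t-E_{t'}|,\qquad|\theta_t-\theta_{t'}|\le\frac{\mathrm{tr}|C_t-C_{t'}|}{d_z}+\frac K{d_z^2}\,\mathrm{tr}|E_t-E_{t'}| .$$
So (5) telescopes to
$$\mathbb E\,\Big|\log(1-q\theta_t)+q\,m_t-\frac{L_t-L_{t-n}}n\Big|\le c\,\big[N^{-1/2}+\delta+\omega_N(\delta)\big]. \tag{7}$$
Since $\lambda\mapsto\log(\lambda-z)$ is Lipschitz, we also have
$$\frac{|L_t-L_{t-n}|}{n}\le\frac{q\,W(\rho_t,\rho_{t-n})}{\delta\,d_z}.$$

In a steady market, let $N\to\infty$ and then $\delta\to0$. It follows that $\theta_t(z)$ converges in probability to
$$\Theta(z)=\frac{1-e^{-q\,m(z)}}q,\qquad m(z)=\int\frac{\lambda\,\rho(d\lambda)}{z-\lambda}. \tag{8}$$
Because $K^{-1}\rho_t\le\mu_t\le K\rho_t$, the measures $\mu_t$ are tight. They therefore converge weakly in probability to a measure $\xi\rho$, with $K^{-1}\le\xi\le K$, whose Stieltjes transform is $\Theta$. Moreover $\log(1-q\Theta)=-qm$ holds with the principal logarithm.

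This last identity gives $q|\Im m|\le\pi$. By Stieltjes inversion, the measure $q\lambda\,\rho(d\lambda)$ has a density bounded by 1. There is no atom at zero either, since for all $s>0$
$$1+\frac qK\int\frac{\rho(d\lambda)}{\lambda+s}\le1-q\Theta(-s)\le e^q .$$
Thus $\rho$ has a density. Taking the imaginary part of (8) at $z=\lambda-i0$ identifies $\xi$, and we have proved the following.

**Theorem 1.** *Under (H1) alone, for all $z\notin[0,\infty)$, all $n\ge1$ and $\delta=n/T$,*
$$\mathbb E\,\big|\log(1-q\theta_t(z))+q\,m_t(z)\big|\le c\,\Big[N^{-1/2}+\delta+\omega_N(\delta)+\frac{\mathbb E\,W(\rho_t,\rho_{t-n})}\delta\Big].$$
*In a steady market, $\rho$ has a density satisfying $q\lambda\rho(\lambda)\le1$. For every bounded continuous $f$, one has $N^{-1}\sum_kf(\lambda_k)\,\xi_k\to\int f\xi\,d\rho$ in probability, where for $\rho$-almost every $\lambda$*
$$\boxed{\;\xi(\lambda)=\lambda\,e^{-q\,h(\lambda)}\;\frac{\sin\big(\pi q\lambda\rho(\lambda)\big)}{\pi q\lambda\rho(\lambda)},\qquad h(\lambda)=\mathrm{p.v.}\!\int\frac{\lambda'\rho(\lambda')}{\lambda-\lambda'}\,d\lambda'.\;} \tag{9}$$

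For $C_t=\mathbf 1$ one has $\theta_t=G_t$, and (8) becomes $qzG=q-\log(1-qG)$, the equation of [1, 3]. For a general constant $C$, (9) is the exponential case of the weighted formulas cited in Section II. The new content is that it holds for every steady dynamics. Motion of $C_t$ changes both $\rho$ and $\xi$, but it leaves the map from one to the other unchanged.

To turn (9) into a forecast, fix $\eta>0$ and set
$$\hat\xi_k=\frac{\Im\,\big(1-e^{-q\,m_t(\lambda_k-i\eta)}\big)}{q\,\Im\,G_t(\lambda_k-i\eta)}\ \text{ clipped to }[K^{-1},K],\qquad\hat\Xi_t=\sum_k\hat\xi_k\,u_ku_k^\top. \tag{10}$$
Any valid bound $K$ may be used for the clipping. Otherwise the forecast uses only $q$, $\eta$ and today's matrix $E_t$.

Let $P_\eta$ be the Poisson kernel and put $\xi_\eta=(P_\eta*(\xi\rho))/(P_\eta*\rho)$. This function is continuous, with values in $[K^{-1},K]$. By (H3) and (8), the ratio in (10), seen as a function of $\lambda_k$, converges to $\xi_\eta$ locally uniformly in probability. By Fatou's theorem, $\xi_\eta\to\xi$ $\rho$-almost everywhere. Hence
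$$\mathbb E\,\frac1N\sum_k\big(\hat\xi_k-\xi_\eta(\lambda_k)\big)^2\xrightarrow[N\to\infty]{}0,\qquad\int(\xi_\eta-\xi)^2\,d\rho\xrightarrow[\eta\to0]{}0. \tag{11}$$

## IV. Individual eigenvectors

Theorem 1 describes averages of $\xi_k$ over many neighbouring eigenvalues. If $\xi_k$ oscillated rapidly with $k$, the oracle would still beat (10). We rule this out for Gaussian markets, using a bound that makes no assumption on how the matrices $C_t$ relate to each other.

**Lemma 1.** *In a Gaussian market with $K^{-1}\le C_t\le K$,*
$$\mathbb E\,\frac1{N^2}\sum_{k,l}\frac{(\xi_k-\xi_l)^2}{|\lambda_k-\lambda_l|+1/N}\le c .$$

*Proof.* Condition on the path $(C_t)$ and on all returns before the $4N$ most recent ones. Then $E_t=E'+S$, with $E'\ge0$ fixed and $S=XX^\top$. The $4N$ columns of $X$ are independent centred Gaussian vectors. Their covariances satisfy $\Sigma_j\ge\kappa/N$, where $\kappa=qe^{-8q}/K$.

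*Step 1: the inverse of $S$.* We use the random direction argument of [16]. Write $X=X'+\sqrt{\kappa/N}\,Z$ in law, with $Z$ standard Gaussian and independent of $X'$.

For a fixed unit vector $v$, the number $1/(v^\top S^{-1}v)$ is the squared distance from the row $v^\top X$ to the span of the rows $v'^\top X$, $v'\perp v$. Given $X'$ and those rows, it is $\kappa/N$ times a non-central $\chi^2_{3N+1}$ variable, which stochastically dominates the central one. Therefore
$$\mathbb E\,(v^\top S^{-1}v)^N\le(N/\kappa)^N\prod_{i=1}^N(3N+1-2i)^{-1}\le\kappa^{-N}.$$
Now $v^\top S^{-1}v\ge\|S^{-1}\|(v\cdot u)^2$, where $u$ is the lowest eigenvector of $S$. For $v$ uniform on the sphere,
$$\mathbb E\,(v\cdot u)^{2N}=\prod_{i=0}^{N-1}\frac{2i+1}{N+2i}\ge\frac{N!}{(3N)^N}\ge(3e)^{-N}.$$
It follows that
$$\mathbb E\,\|E_t^{-1}\|^N\le\mathbb E\,\|S^{-1}\|^N\le(3e/\kappa)^N. \tag{12}$$

*Step 2: the Fisher information of $S$.* Let $\gamma$ be the density of $X$. On the positive cone, $S$ has density
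$$p(S)\propto(\det S)^{(3N-1)/2}\int\gamma(S^{1/2}V)\,dV,$$
where $V$ is uniform among $N\times4N$ matrices with orthonormal rows. For $N\ge2$, both $p$ and $\nabla p$ vanish at the boundary of the cone. So $p$, extended by zero, is $C^1$.

Fix a symmetric matrix $\Phi$. Along the vector field $X\mapsto\frac12\Phi S^{-1}X$, the matrix $S$ moves with velocity $\Phi$. Direct differentiation shows that the field has divergence $\frac12(3N-1)\mathrm{Tr}\,\Phi S^{-1}$.

Integrate by parts in $X$ against test functions of $S$. This shows that $\Gamma=\nabla\log p(S)$ is the conditional mean, given $S$, of the symmetric part of
$$J=\tfrac12(3N-1)S^{-1}-\tfrac12S^{-1}X\tilde X^\top,$$
where $\tilde X$ has columns $\Sigma_j^{-1}X_j$. In Frobenius norm,
$$\|J\|_F\le\tfrac32N^{3/2}\|S^{-1}\|+\tfrac12\|S^{-1}\|^{1/2}\|\tilde X\|_F .$$
The matrix $\tilde X$ is Gaussian with $\mathbb E\|\tilde X\|_F^2\le4N^3/\kappa$, so $\mathbb E\|\tilde X\|_F^4\le cN^6$. Together with (12), this gives $\mathbb E\|\Gamma\|_F^2\le cN^3$.

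*Step 3: rotating two eigenvectors.* Give the eigenvectors independent random signs. Conditionally on $\Lambda=\mathrm{diag}(\lambda_k)$, the matrix $U=(u_k)$ has density proportional to $p(U\Lambda U^\top-E')$ with respect to Haar measure.

For $k\ne l$, let $\partial$ be the infinitesimal rotation with $\partial u_k=u_l$ and $\partial u_l=-u_k$. These are the generators that appear in the eigenvector flow of [17]. Put $A_{kl}=u_k^\top C_tu_l$ and $\Gamma_{kl}=u_k^\top\Gamma u_l$. Then
$$\partial A_{kl}=\xi_l-\xi_k,\qquad\partial(\xi_k-\xi_l)=4A_{kl},\qquad\partial\log p=2(\lambda_k-\lambda_l)\Gamma_{kl}.$$
The Haar integral of $\partial\big[p\,A_{kl}(\xi_k-\xi_l)\big]$ vanishes. Therefore
$$\mathbb E\big[(\xi_k-\xi_l)^2\mid\Lambda\big]=\mathbb E\big[4A_{kl}^2+2(\lambda_k-\lambda_l)\Gamma_{kl}A_{kl}(\xi_k-\xi_l)\mid\Lambda\big].$$
Divide by $|\lambda_k-\lambda_l|+1/N$, sum over $k\ne l$ and take expectations. By Cauchy–Schwarz, the result is at most
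$$4N\|C_t\|_F^2+2K\|C_t\|_F\,\mathbb E\|\Gamma\|_F\le cN^2.\qquad\square$$

Suppose now that the Gaussian market is steady. The random measures $N^{-1}\sum_k\delta_{(\lambda_k,\xi_k)}$ are tight; let $\Pi$ be a limit in law along a subsequence. By Theorem 1, its first marginal is almost surely $\rho$, and the conditional mean of its second coordinate is $\xi(\lambda)$. Let $v(\lambda)$ be the conditional variance.

For $b>0$, the function $(y-y')^2/(|\lambda-\lambda'|+b)$ is bounded and continuous when $y,y'\in[K^{-1},K]$. So the bound of Lemma 1 passes to $\Pi\otimes\Pi$. Letting $b\to0$ gives
$$\mathbb E\iint\frac{v(\lambda)}{|\lambda-\lambda'|}\,\rho(d\lambda)\,\rho(d\lambda')\le c.$$
At every Lebesgue point where $\rho(\lambda)>0$, however,
$$\int\frac{\rho(d\lambda')}{|\lambda-\lambda'|}=\int_0^\infty\frac{\rho([\lambda-r,\lambda+r])}{r^2}\,dr=\infty .$$
Hence $v=0$ $\rho$-almost everywhere, and $\Pi$ is the law of $(\lambda,\xi(\lambda))$ under $\rho$. Combining this with (11) gives our second result.

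**Theorem 2.** *In a steady Gaussian market,*
$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \sup_t\ \mathbb E\,\frac1N\sum_k\big(\hat\xi_k-u_k^\top C_tu_k\big)^2=0 .$$
*For both criteria of Section I, the forecast (10) is therefore asymptotically as good as the best matrix with the eigenvectors of $E_t$, even one chosen with knowledge of $C_t$.*

## V. In-sample and out-of-sample risk

We return to the portfolio (2) in a general steady market, with $s>0$ and a non-random unit vector $g$. Traces do not control a fixed direction $g$, so we need a second balance equation. We apply it to the optimal value
$$V_t=\min_{g\cdot w=1}w^\top Hw=w_t^\top Hw_t,\qquad H=E_t+s.$$
Since $V_t\le s+g^\top E_tg$, condition (H1) gives $\mathbb EV_t^2\le c$.

Consider forgetting first. Let $w'$ and $V'$ be the minimiser and the minimum when $H$ is replaced by $aE_t+s$. This matrix lies between $aH$ and $H$, so
$$(w'-w_t)^\top H(w'-w_t)=w'^\top Hw'-V_t\le V'/a-V_t\le2\epsilon V_t.$$
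We have $E_t\le H$ and $C_t\le(K/s)H$. Replacing $w_t$ by $w'$ thus changes either risk by $O(\sqrt\epsilon\,V_t)$. Testing each minimiser in the other problem gives
$$\epsilon\,w_t^\top E_tw_t\le V_t-V'\le\epsilon\,w'^\top E_tw' .$$
Consequently
$$V'-V_t=-\epsilon\,\big[R^2_{\rm in}(t)+O(\sqrt\epsilon\,V_t)\big]. \tag{13}$$

Now add the new return $x=x_{t+1}$. Put $M=(aE_t+s)^{-1}$ and $P=M-V'Mgg^\top M$, so that $0\le P\le M\le1/s$. The Sherman–Morrison formula gives
$$V_{t+1}-V'=\frac{\epsilon\,(x\cdot w')^2}{1+\epsilon\,x^\top Px}. \tag{14}$$
The matrix $M-P$ has rank one. By (H1), the denominator therefore equals $1-q\theta_t(-s)$, up to an error of conditional $L^2$ norm $O(N^{-1/2})$. This quantity is bounded, and by (8) it converges in probability to $e^{qD(s)}$, where
$$D(s)=\int\frac\lambda{\lambda+s}\,\rho(d\lambda).$$

Condition (H1) also gives $\mathbb E[(x\cdot w')^4\mid\mathcal F_t]\le cV_t^2$. The denominator in (14) is at least 1. Cauchy–Schwarz, applied to (13) and (14), now yields
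$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]=\epsilon\,\big[e^{-qD(s)}R^2_{\rm out}(t)-R^2_{\rm in}(t)+r_t\big],\qquad\sup_t\mathbb E|r_t|\to0 .$$
The martingale increments $V_{t+1}-\mathbb E[V_{t+1}\mid\mathcal F_t]$ have variance $O(\epsilon^2)$. Summing over $n$ days and dividing by $\epsilon n$, we find
$$\mathbb E\,\Big|\frac1n\sum_{t=1}^n\big(R^2_{\rm out}(t)-e^{qD(s)}R^2_{\rm in}(t)\big)\Big|\le\frac{cT}n+\frac c{\sqrt n}+o(1). \tag{15}$$

In a Gaussian market the ridge can be removed. Write $w^s$ for the portfolio with parameter $s$, and $V^0\le g^\top E_tg$ for the optimal value at $s=0$. Optimality gives $|w^s|^2\le|w^0|^2\le V^0\|E_t^{-1}\|$ and
$$(w^s-w^0)^\top E_t(w^s-w^0)=(w^s)^\top E_tw^s-V^0\le s\,|w^0|^2 .$$
So $R^2_{\rm in}$ changes by at most $sV^0\|E_t^{-1}\|$, and $R^2_{\rm out}$ by at most $2K\sqrt s\,V^0\|E_t^{-1}\|^{3/2}$. By (12), both changes vanish in mean as $s\to0$, uniformly in $N$ and $t$. Also $D(s)\to1$, because $\rho$ has no atom at zero.

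Finally, $R^2_{\rm out}\ge1/K$, so (15) can be written as a ratio.

**Theorem 3.** *Consider a steady market, a non-random unit vector $g$ and $s>0$. If $N\to\infty$ and $n/T\to\infty$, then*
$$\frac{\sum_{t=1}^nR^2_{\rm out}(t)}{\sum_{t=1}^nR^2_{\rm in}(t)}\longrightarrow e^{qD(s)}\quad\text{in probability.}$$
*In a steady Gaussian market this also holds for $s=0$, with limit $e^{N/T}$.*

The exponent is the effective number of degrees of freedom, $ND(s)$, divided by $T$. Motion of the correlations can make a portfolio riskier, but on average the in-sample risk already includes that cost. It follows that observing the ratio $e^{N/T}$ in data is no evidence that the correlations are constant.

## VI. Least favourable markets

A forecast that uses the whole history may beat (10) in a particular market. We now show that no forecast can do so in all markets with a given spectrum. The argument is modelled on Burg's maximum entropy theorem [20]: we build a market in which the cleaned matrix is the truth.

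By Theorem 1 and (11), in every steady market,
$$\mathcal R_t(\hat\Xi_t)\xrightarrow[N\to\infty]{}\frac{\int\xi\,\xi_\eta^{-2}\,d\rho}{\big(\int\xi_\eta^{-1}\,d\rho\big)^2}\xrightarrow[\eta\to0]{}\mathcal R^*(\rho):=\Big(\int\frac{d\rho}\xi\Big)^{-1}, \tag{16}$$
where the first limit is in probability.

Let $Q$ be the quantile function of $\rho$. We call $y=\xi\circ Q$ the *profile* of the market. It lists the cleaned eigenvalues by rank. In terms of $y$, equation (8) reads
$$\log\Big(1-q\int_0^1\frac{y(p)\,dp}{z-Q(p)}\Big)=-\int\frac{q\lambda\rho(\lambda)}{z-\lambda}\,d\lambda. \tag{17}$$

Conversely, fix any measurable $y:(0,1)\to[K^{-1},K]$. Let $y_k$ be its average over $((k-1)/N,k/N)$, and put $v=(\sqrt{y_k})_{k\le N}$.

**Lemma 2.** *At most one probability density $\rho$ on $[0,\infty)$ with finite mean satisfies (17).*

*Proof.* Let $\rho_1,\rho_2$ be solutions, with distribution functions $F_i$ and quantile functions $Q_i$. Set
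$$A_i=\mathrm{diag}\big(Q_i((k-\tfrac12)/N)\big),\qquad A_i'=A_i+\epsilon\,vv^\top.$$
By interlacing, the intervals between the $k$-th eigenvalues of $A_i$ and $A_i'$ do not overlap. Let $\phi_i^N$ be the indicator of their union. For Lipschitz $f$,
$$\mathrm{Tr}f(A_i')-\mathrm{Tr}f(A_i)=\int f'\phi_i^N .$$

Take $f=\log(\lambda-z)$ and compare with (17). The Stieltjes transform of $\phi^N_i$ converges to that of $q\lambda\rho_i$. Both have total mass $q\int y$, as one sees by letting $z\to-\infty$. Since $0\le\phi_i^N\le1$, it follows that $\int b\,\phi_i^N\to\int b\,q\lambda\rho_i$ for every bounded measurable $b$.

Now take $f'=\mathrm{sign}(F_2-F_1)$. Then $f(Q_1(p))-f(Q_2(p))=|Q_1(p)-Q_2(p)|$ for all $p$. Since $f$ is 1-Lipschitz, Lidskii's inequality [19] gives
$$\mathrm{Tr}f(A_1')-\mathrm{Tr}f(A_2')\le\mathrm{Tr}|A_1'-A_2'|=\mathrm{Tr}|A_1-A_2|=\mathrm{Tr}f(A_1)-\mathrm{Tr}f(A_2).$$
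Thus $\int f'(\phi_1^N-\phi_2^N)\le0$. Pass to the limit and integrate by parts, using the finite means:
$$0\ge\int\mathrm{sign}(F_2-F_1)\,\lambda\,(\rho_1-\rho_2)\,d\lambda=-\int\lambda\,d|F_2-F_1|=\int|F_2-F_1|\,d\lambda .$$
Hence $\rho_1=\rho_2$. $\square$

We next construct a market with profile $y$. Consider the map that sends an ordered non-negative vector $\lambda$ to the ordered spectrum of $a\,\mathrm{diag}(\lambda)+\epsilon vv^\top$. By Weyl's inequality it contracts the supremum norm by the factor $a$. It therefore has a fixed point $\Lambda=\mathrm{diag}(\lambda_k)$.

No entry of $v$ vanishes, so the update would lower the dimension of a non-trivial kernel. Hence $\lambda_1>0$. Interlacing gives $\lambda_k\le a\lambda_{k+1}$, so the eigenvalues are simple. Taking the traces of the update and of its square gives
$$\mathrm{tr}\,\Lambda\le K,\qquad\mathrm{tr}\,\Lambda^2\le(2+q)K^2 .$$

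Given $E_t=\sum_k\lambda_ku_ku_k^\top$, draw
$$x_{t+1}=\sum_k\pm\sqrt{y_k}\,u_k \tag{18}$$
with independent fair signs. Then $E_{t+1}=aE_t+\epsilon x_{t+1}x_{t+1}^\top$ has exactly the same spectrum as $E_t$. The transition commutes with rotations, so the uniform law on matrices with spectrum $\Lambda$ is invariant. Take the two-sided stationary chain with its natural filtration. Since $E_t$ is bounded, iterating the recursion gives the series in (1).

In this market $C_t=\sum_ky_ku_ku_k^\top$. We check the three conditions.

*(H1)* holds with $K'=2K^2$.

*(H3).* The bound on $\mathrm{tr}\,\Lambda^2$ makes the non-random measures $\rho_t$ relatively compact for $W$. Since $L_{t+1}=L_t$, estimate (5) gives $\log(1-q\theta_t)+qm_t\to0$. By the argument following (8), every limit point has a density and solves (17). By Lemma 2 there is only one limit point $\rho$, and its profile is $y$.

*(H2).* For $f\in C_c^\infty$, one has $\mathrm{tr}|C_t-f(E_t)|\to\int|\xi-f|\,d\rho$, which can be made arbitrarily small. Writing $f$ as a Fourier integral gives $\mathrm{tr}|f(E_t)-f(E_{t'})|\le c_f\,\mathrm{tr}|E_t-E_{t'}|$. Then (6) gives (H2).

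Finally, Cauchy–Schwarz gives $\mathcal R_t(\Xi)\ge1/\mathrm{tr}\,C_t^{-1}$ for every $\Xi>0$, with equality at $\Xi=C_t$. In the market (18), this bound tends to $(\int_0^1dp/y)^{-1}=\mathcal R^*(\rho)$. We have proved the following.

**Theorem 4.** *(i) Every measurable $y:(0,1)\to[K^{-1},K]$ is the profile of a steady market, and it determines the spectrum $\rho$ of that market.*

*(ii) Let $\rho$ be the spectrum of a steady market. In every steady market with spectrum $\rho$, the risk of the forecast (10) tends to $\mathcal R^*(\rho)$ in the sense of (16). In one of these markets, $\inf_{\Xi>0}\mathcal R_t(\Xi)\to\mathcal R^*(\rho)$. The forecast (10) is therefore asymptotically minimax over this class, among all forecasts.*

The least favourable market is not Gaussian, since its covariance is driven by past returns. In it, the proposal of [9] to assign fixed eigenvalues by rank is exactly right when applied to the EWMA.

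The value $\mathcal R^*$ depends only on the observed spectrum. Different memories $T$ can thus be compared without a backtest, provided the market is steady for each of them.

## VII. Other averaging windows

It remains to see whether the exponential shape matters. Let $\psi$ be a bounded probability density on $[0,\infty)$, and set
$$E^\psi_t=\sum_{j\ge0}\psi_j\,x_{t-j}x_{t-j}^\top,\qquad\psi_j=\int_{j\epsilon}^{(j+1)\epsilon}\psi .$$
Consider a self-averaging Gaussian market. Put $\bar c=\lim\mathrm{tr}\,C_t$ and $\chi(s)=\lim\mathrm{tr}(C_tC_{t-\lfloor sT\rfloor})$, and let $\tau,\tau'$ be independent with density $\psi$. We have $N\sum_j\psi_j^2\to q\int\psi^2$. Wick's formula then gives, in probability,
$$\mathrm{tr}E^\psi_t\to\bar c,\qquad\mathrm{tr}(C_tE_t^\psi)\to\mathbb E\chi(\tau),\qquad\mathrm{tr}\,(E_t^\psi)^2\to\mathbb E\chi(|\tau-\tau'|)+q\,\bar c^{\,2}\!\int\psi^2 .$$
Therefore
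$$\Delta_\psi:=\mathrm{tr}(C_tE_t^\psi)-\mathrm{tr}\,(E^\psi_t)^2+q\,(\mathrm{tr}E^\psi_t)^2\!\int\psi^2\ \longrightarrow\ \mathbb E\chi(\tau)-\mathbb E\chi(|\tau-\tau'|). \tag{19}$$

For a constant $C$, the limit is zero. In the eigenbasis of $E^\psi_t$ one has $\mathrm{tr}(C_tE^\psi_t)=N^{-1}\sum_k\lambda_k\xi_k$. So the relation $\Delta_\psi\to0$ is the first moment of the constant-covariance cleaning formula for the window $\psi$. For $\psi(s)=e^{-s}$, it is the coefficient of $z^{-2}$ in (8).

Now test this relation on the markets
$$C_t=\mathrm{diag}\Big(1+\tfrac12\cos(\nu t/T+2\pi k/N)\Big)_{k\le N},\qquad\nu\in\mathbb R.$$
They are self-averaging, with $\chi(s)=1+\frac18\cos\nu s$. If the limit in (19) vanishes for every $\nu$, the non-negative variables $\tau$ and $|\tau-\tau'|$ have the same cosine transform, and hence the same law. By a theorem of Puri and Rubin [21], an absolutely continuous law on $[0,\infty)$ has this property if and only if it is exponential. Conversely, when the two laws agree, the limit in (19) vanishes for every $\chi$.

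**Theorem 5.** *Let $\psi$ be a bounded probability density on $[0,\infty)$. The constant-covariance relation $\Delta_\psi\to0$ holds in all self-averaging Gaussian markets if and only if $\psi(s)=be^{-bs}$ almost everywhere, for some $b>0$.*

For example, take the flat window on $[0,1]$ and $\nu=\pi$. The limit in (19) is $-1/(2\pi^2)$. Here $\lambda_k$ and $\xi_k$ are asymptotically uncorrelated across $k$, while the Ledoit–Péché formula predicts a positive correlation. This bias has the sign reported in [9].

Three restrictions remain. First, the upper bound on $C_t$ excludes a market mode of size $N$, which must be subtracted beforehand. Second, our forecasts concern the next day, or by (H2) any horizon $o(T)$. Horizons of order $T$, at which the variograms of [1] reveal a true evolution, are not covered. Third, when the spectrum itself moves, the observable term $(L_t-L_{t-n})/n$ in (7) must be kept. We have not measured this term on market data; doing so would show how close real markets are to being steady.
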